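\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\PP}{\mathbb P}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\begin{frontmatter}
\title{Finite-approximate controllability of the Navier--Stokes equations\\ in $\R^3$ and on $\T^2$ by two localized impulses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We control the incompressible Navier--Stokes equations by two instantaneous impulses supported in an arbitrarily small open set. The two instants are chosen together with the impulses. In $\R^3$, for finite-energy initial data with Schwartz vorticity, we prove that every finite-energy target can be approached at any given time while a prescribed finite-dimensional projection is met exactly. The second impulse is a scalar multiple of one fixed profile. Two such impulses also turn every datum of this class into a global smooth solution. The proof uses the mixing produced by a stationary vortex ring. On the two-dimensional torus, two localized impulses give finite-approximate controllability of the Navier--Stokes equations from all finite-energy data, and of the Euler equations from smooth data. For these Euler equations, two is the least possible number if the control region is not dense.
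\end{abstract}
\end{frontmatter}

\section{Introduction}

A control system is approximately controllable if its terminal states are dense in the state space. It is finite-approximately controllable ($F_A$-controllable) if any given finite-dimensional projection of the target can also be met exactly. Zuazua \cite{Zua} studied this property for semilinear heat equations. Impulsive controls are a severe test of both notions, because the system evolves freely except at isolated instants.

For the linear heat equation, one impulse in a small region gives approximate controllability, by unique continuation. Phung, Wang and Xu \cite{PWX} developed the quantitative theory of such impulses. Asadzade and Mahmudov \cite{AM} considered the semilinear system
\[
z'=Az+\Omega u+\mu(t,z),\qquad z(t_k^+)-z(t_k)=B_kz(t_k)+D_kv_k
\]
in a Hilbert space. They obtained $F_A$-controllability when the linear part is approximately controllable, the semigroup is compact and $\mu$ is bounded. In that setting the nonlinearity is a perturbation. This is not so for the quadratic term of fluid mechanics.

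Global results for fluids with localized controls go back to the return method of Coron \cite{Cor}. It was developed by Glass \cite{Gla}, Coron and Fursikov \cite{CF}, Fursikov and Imanuvilov \cite{FI}, and Coron, Marbach and Sueur \cite{CMS}. Recently, Liao, L\"u, Wang and Zhang \cite{LLWZ} treated no-slip walls (see also \cite{NoSlip}), and Buffe, Duca and Parada \cite{BDP} used finitely many localized profiles on the torus. Exact controllability in projections was obtained by Agrachev and Sarychev \cite{AS} and by Shirikyan \cite{Shi}, whose topological argument we also use. In all these results the control acts during an interval of time. Starting and impulse controls have been used for local stabilization by Fursikov and Gorshkov \cite{FG}, and for nonlocal stabilization of a model equation by Fursikov and Shatina \cite{FS}.

We ask how many instants are needed to control a fluid globally from a small region. We consider
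\begin{equation}\label{NS}
\begin{cases}
z'=\nu\Delta z-\PP(z\cdot\nabla z), & t\in[0,b]\setminus\{t_1,t_2\},\\
z(t_j^+)-z(t_j)=\PP v_j, & j=1,2,\\
z(0)=z_0.
\end{cases}
\end{equation}
Here $H$ is the space of divergence-free $L^2$ fields, $\PP$ is the Leray projection onto $H$, and $v_1,v_2\in C_c^\infty(\cO)$ for a given nonempty open set $\cO$. Thus the body force is $\delta_{t_1}v_1+\delta_{t_2}v_2$.

Our main result, Theorem \ref{main}, states that \eqref{NS} is $F_A$-controllable in $\R^3$ from every $z_0\in H$ with Schwartz vorticity. Moreover, $v_2$ lies on a line that depends only on $\cO$. The instants depend on the data and on the required accuracy, and we give no bound on the size of the impulses. To our knowledge, no global controllability theorem with two localized impulses was known for these equations.

The classical return method brings each relevant fluid particle into $\cO$ and corrects it there. Two impulses cannot do this, since they act on particles of total volume at most $2|\cO|$. We use mixing instead. The first impulse creates a strong vortex ring which is an exact steady Euler flow and whose vorticity lies in $\cO$. The ring winds the fluid of $\cO$ into thin layers that spread through any given bounded region. The second impulse removes the ring, and viscosity then averages the layers. From the return method we borrow the fast scaling and the transport of velocity as a one-form (see \cite{Cor,LLWZ}).

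The paper is arranged as follows.

$\bullet$ Section 2 gives the definitions and auxiliary lemmas, and constructs the ring.

$\bullet$ Section 3 controls the system linearized at the ring by one impulse.

$\bullet$ Section 4 proves $F_A$-controllability of \eqref{NS} in $\R^3$.

$\bullet$ Section 5 applies the result to global regularity, and the method to viscous and ideal flows on $\T^2$.

\section{Preliminaries}

Until Theorem \ref{torus}, the domain is $\R^3$ and $\nu>0$. We write $\|\cdot\|$ for the $L^2$ norm, $B_R$ for the open ball of radius $R$ about $0$, and $\mathcal S$ for the Schwartz class. Put
\[
H^\infty=H\cap\bigcap_kH^k,\qquad \cZ=\{z\in H:\curl z\in\mathcal S\}\subset H^\infty,\qquad X=L^2\cap L^6 .
\]
Let $D\subset H$ be a finite-dimensional subspace with orthogonal projection $\pi_D$. Given a target $h$ and $\varepsilon>0$, we want
\begin{equation}\label{FA}
\|z(b)-h\|_{H^k}<\varepsilon,\qquad \pi_Dz(b)=\pi_Dh .
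\end{equation}
$F_A$-controllability from $z_0$ means that this can be achieved with $k=0$ for all $h\in H$, $D$ and $\varepsilon$.

\begin{definition}
A solution without impulses is called \emph{free}. A solution is \emph{smooth} if, for every $k$, it is continuous in $H^k$ between the impulses, and is left continuous with a right limit in $H^k$ at each impulse.
\end{definition}

We use the following classical facts \cite{RRS}. Data in $H^\infty$ have unique local smooth free solutions, which depend smoothly on the data and continue as long as their $L^6$ norm stays bounded. A bound in $X$ on a time interval bounds every $H^k$ norm at its right endpoint. Every datum in $H$ has a global suitable Leray solution, that is, one satisfying the local energy inequality.

Oscillations will be measured in the norm
\[
\|f\|_*=\sup_{0<t\le1}t^{1/8}\|e^{\nu t\Delta}f\|_X\le\|f\|_X ,
\]
for which $\PP$ is bounded. If the $f_n$ are uniformly bounded and supported in one compact set, then
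\begin{equation}\label{weak}
f_n\rightharpoonup0\text{ in }L^2\quad\Longrightarrow\quad\|f_n\|_*\to0 .
\end{equation}
Indeed, times $t\le t_0$ contribute at most $Ct_0^{1/8}$. Later times contribute at most $\|e^{\nu t_0\Delta}f_n\|_X$, which tends to zero by dominated convergence.

\begin{lemma}\label{pot}
Every $z\in\cZ$ equals $\PP m$ for some $m\in\mathcal S$. If $\curl z$ has compact support in $B_R$, one can take $m\in C_c^\infty(B_R)$.
\end{lemma}
\begin{proof}
On $\{|x|>R'\}$, with $R'>0$, the field $m_0(x)=-\int_1^\infty\sigma(\curl z)(\sigma x)\times x\,d\sigma$ decreases rapidly with all its derivatives, and $\curl m_0=\curl z$. This region is simply connected, so $z-m_0=\nabla q$ there. Take $m=z-\nabla(\beta q)$, where the cutoff $\beta$ vanishes near $\overline{B_{R'}}$ and equals $1$ outside a slightly larger ball. For the second claim, choose $R'<R$ with $\supp\curl z\subset B_{R'}$. Then $m_0=0$.
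\end{proof}

\begin{lemma}\label{stab}
Let $y$ be a smooth free solution on $[0,b]$ with $\|y(t)\|_X\le M$. For every $k$ and $\varepsilon>0$ there is $\delta=\delta(\nu,b,M,k,\varepsilon)>0$ with the following property. If $0\le\tau\le b/2$, $z(\tau)\in H^\infty$ and $\|z(\tau)-y(\tau)\|_*<\delta$, then the free solution $z$ is smooth on $[\tau,b]$ and $\|z(b)-y(b)\|_{H^k}<\varepsilon$.
\end{lemma}
\begin{proof}
Put $N(t)=t^{1/8}\|(z-y)(\tau+t)\|_X$, so that $N(0)=0$. For $p=2,6$ we have
\[
\|e^{\nu t\Delta}\PP\operatorname{div}(f\otimes g)\|_{L^p}\le Ct^{-3/4}\|f\|_{L^6}\|g\|_{L^p},
\]
and likewise for $g\otimes f$. As long as $N\le1$, Duhamel's formula and H\"older's inequality give
\[
N(t)\le C\delta+Ct^{1/8}\int_0^t(t-s)^{-3/4}s^{-1/4}N(s)\,ds\le C\delta+C\|N\|_{L^8(0,t)} .
\]
Gronwall's lemma for $N^8$ yields $N\le C\delta$. For small $\delta$ this bound therefore persists, and $z$ is smooth up to time $b$. Both solutions are bounded in $X$ on $[3b/4,b]$, hence in $H^{k+1}$ at time $b$. Interpolation with $\|z(b)-y(b)\|\le C\delta$ finishes the proof.
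\end{proof}

\begin{lemma}\label{leray}
If $z$ is a suitable Leray solution with $z(0)\in\cZ$, then $z(t)\in\cZ$ for almost every $t>0$.
\end{lemma}
\begin{proof}
Fix $b>0$. The solution is smooth on some $[0,t_0]$, and $z(t)\in H^\infty$ for almost every $t$ \cite{RRS}. On $(0,b)\times\R^3$ the velocity is in $L^3$ and the pressure is in $L^{3/2}$. Their norms are thus small on distant parabolic cylinders of a fixed size. By $\varepsilon$-regularity \cite{CKN,ESS}, $z$ and its spatial derivatives are bounded on $[0,b]\times\{|x|\ge L\}$ for some $L$.

Let $\zeta=\curl z$ and $\varpi=\beta|x|^Ne^{-\alpha|x|}$. Here $0<\alpha<1$, and the cutoff $\beta$ is $0$ on $B_L$ and $1$ outside $B_{L+1}$. Then $|\nabla\varpi|\le C(\varpi+1)$ uniformly in $\alpha$. Testing the vorticity equation with $\varpi^2\zeta$ gives
\[
\tfrac{d}{dt}\|\varpi\zeta\|^2\le C\|\varpi\zeta\|^2+C\|\zeta\|^2 .
\]
The last term is integrable in time. Letting $\alpha\to0$, we get $\beta|x|^N\zeta(t)\in L^2$ for all $N$. When $z(t)\in H^\infty$, interpolation gives $\zeta(t)\in\mathcal S$.
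\end{proof}

We now construct the ring. We use the constrained variational method of Fraenkel and Berger \cite{FB} in the five-dimensional form of Ni \cite{Ni}. For rings with swirl see also \cite{Tur,CWZ}. Our ring must have speed zero. Unlike the compactly supported flow of Gavrilov \cite{Gav}, it must also move the distant fluid. Let $(r,\theta,x_3)$ be cylindrical coordinates.

\begin{lemma}\label{ring}
There are $U\in H^\infty$ and a smooth positive axisymmetric function $\phi$ on $\R^3$ such that, with $\psi=r^2\phi$:

(a) $\PP(U\cdot\nabla U)=0$ and $U\cdot\nabla\psi=0$;

(b) in $\{\psi<1\}$, $\phi$ is real analytic, $U=\nabla\psi\times\nabla\theta$ and $\curl U=0$;

(c) for some $c>0$ and every multi-index $\alpha$, $\partial^\alpha(\phi-c|x|^{-3})=O(|x|^{-4-|\alpha|})$ at infinity.
\end{lemma}
\begin{proof}
Let $G(a)=e^{-2/(a-1)}$ for $a>1$, and $G(a)=0$ otherwise. Then $\sqrt G$ is smooth, $G(a)\le C|a|^3$ and $0\le G'(a)\le C\min(1,|a|)$. In Steps 1 and 2 we write $x=(x',x_3)\in\R^4\times\R$ and $r=|x'|$. We maximize
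\[
J(\phi)=\int_{\R^5}(r^{-4}-r^{-2})\,G(r^2\phi)\,dx
\]
over functions $\phi(r,x_3)\in L^{10/3}(\R^5)$ with $\int|\nabla\phi|^2\le M$. Take $M$ so large that some admissible function, supported in $Z=\{r<1\}$, has $J>0$.

\textbf{Step 1: a maximizer exists.} Hardy's inequality in $\R^4$ bounds admissible functions in $H^1(Z)$, hence in $L^3(Z)$. The positive part of the integrand is at most $C|\phi|^3\mathbf 1_Z$, so $\sup J<\infty$. By taking positive parts and Steiner symmetrizing, we obtain a maximizing sequence $\phi_n\ge0$ that is even in $x_3$ and nonincreasing in $|x_3|$. On $Z_j=Z\cap\{j<|x_3|<j+1\}$ we then have $\|\phi_n\|_{L^3(Z_j)}^3\le C/(j+1)$. Therefore
\[
\sum_{j\ge L}\|\phi_n\|_{L^3(Z_j)}^3\le CL^{-1/3}\sum_j\|\phi_n\|_{H^1(Z_j)}^2\le CL^{-1/3}.
\]
By Rellich's theorem, a subsequence converges in $L^3(Z)$ and almost everywhere in $\R^5$ to an admissible $\phi\ge0$. The positive part of $J$ passes to the limit, and Fatou's lemma applies to the negative part. So $\phi$ is a maximizer.

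\textbf{Step 2: its equation and decay.} If $\eta\in C_c^\infty$ is axisymmetric and $\int\nabla\phi\cdot\nabla\eta<0$, then $J'(\phi)\eta\le0$. Hence $J'(\phi)$ is a nonnegative multiple of $-\Delta\phi$. The multiple is not zero, since otherwise $G'(r^2\phi)=0$ almost everywhere and $J(\phi)=0$. Thus, for some $\kappa>0$,
\begin{equation}\label{GS}
-\Delta_{\R^5}\phi=f:=\kappa(r^{-2}-1)G'(r^2\phi).
\end{equation}
Since $|f|\le C(1+\phi)$, elliptic estimates on unit balls show that $\phi$ is bounded and Lipschitz. Being in $L^{10/3}$, it tends to zero at infinity. It follows that $f=0$ near $r=0$, so $\phi$ is smooth, and that $f\le0$ outside a ball.

The maximum principle now gives $\phi\le C|x|^{-3}$. Hence $r^2\phi\to0$ at infinity, and $f$ has compact support. Near any of its zeros $\phi$ would be harmonic, so $\phi>0$ by the strong maximum principle. Expanding the Newtonian potential of $f$ gives (c). Comparison from below with a multiple of $|x|^{-3}$ gives $c>0$.

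\textbf{Step 3: the flow.} Restrict $\phi$ to $\R^3$ and put
\[
U=\nabla\psi\times\nabla\theta+F(\psi)\nabla\theta,\qquad F=\sqrt{2\kappa G}.
\]
The first term is the curl of $\phi\,(-x_2,x_1,0)$. So $U$ is smooth, and $U\in H^\infty$ by (c). By \eqref{GS},
\[
\curl U=F'(\psi)\nabla\psi\times\nabla\theta+r^2f\,\nabla\theta,\qquad
U\times\curl U=\big(r^{-2}FF'(\psi)-f\big)\nabla\psi=\nabla\big(\kappa G(\psi)\big).
\]
This proves (a). In $\{\psi<1\}$ we have $F(\psi)=f=0$, which gives (b).
\end{proof}

\section{Controllability of the linear system}

The operator $Aw=-\PP(U\cdot\nabla w+w\cdot\nabla U)$ generates a $C_0$-group on every $H\cap H^k$. We study
\begin{equation}\label{lin}
w'=Aw+\nu\Delta U,\qquad w(0)=z_0+\PP v .
\end{equation}
Let $\Phi_s$ be the flow of $U$. It preserves volume and $\psi$. Let
\[
\cT_sm=(D\Phi_{-s})^{T}\,(m\circ\Phi_{-s})
\]
be the transport of $m$ as a one-form. The operators $\cT_s$ need not stay bounded as $s\to\infty$. To deal with this, we introduce
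\[
\xi_j=\sqrt{2\phi}\;x_j,\qquad j=1,2 .
\]
Their gradients are bounded, and $U=\nabla\xi_1\times\nabla\xi_2$ in $\{\psi<1\}$. So the $\xi_j$ are first integrals there. For a function $f$ supported in that set,
\begin{equation}\label{clebsch}
\cT_s(f\nabla\xi_j)=(f\circ\Phi_{-s})\nabla\xi_j .
\end{equation}

\begin{lemma}\label{mix}
There are $a_0\in(0,1)$ and $R_0>0$ such that $\{\psi\ge a_0\}\subset B_{R_0}$, and every orbit in $W=\{0<\psi<a_0\}$ is periodic and meets $B_{R_0}$. For $f\in L^2(W)$, let $\overline f$ be its time average over these orbits. Then
\[
f\circ\Phi_{-s}\rightharpoonup\overline f\quad\text{in }L^2(W)\text{ as }s\to\infty .
\]
Averaging preserves $C^\infty(W)$ and $C_c^\infty(W)$.
\end{lemma}
\begin{proof}
The field $\nabla\psi\times\nabla\theta$ equals $2\phi e_3\ne0$ on the axis. By Lemma \ref{ring}(c), it does not vanish for large $|x|$. So the critical points of $\psi$ in the half-plane $\{(r,x_3):r>0\}$ lie in a rectangle $Q=[r_0,L]\times[-L,L]$. Decrease $r_0>0$ so that $\partial_r\psi>0$ on $I=(0,r_0]\times\{0\}$. Choose $0<a_0<\min(1,\min_Q\psi)$, and then $R_0$ with $\{\psi\ge a_0\}\subset B_{R_0}$.

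For $0<a<a_0$, the level set $\{\psi=a\}$ in the half-plane is compact and regular, so it is a finite union of Jordan curves. Each curve encloses a critical point and misses $Q$. It therefore encloses $Q$ and crosses $I$. Since $I$ has exactly one point of level $a$, there is exactly one curve. It is a periodic orbit that meets $B_{R_0}$.

Its period $T(a)$ is analytic in $a$, because the flow and the transversal section $I$ are analytic. As $a\to0$, the curve crosses the ray $\{r>L,\ x_3=0\}$ arbitrarily far out. Since $U$ is bounded, $T(a)\to\infty$. Thus $T'$ has only isolated zeros.

Let $\varphi\in\R/\mathbb Z$ be the time of flight from $I$ divided by $T(a)$. Then $(a,\theta,\varphi)$ are smooth coordinates on $W$, with volume element $T(a)\,da\,d\theta\,d\varphi$. The flow adds $s/T(a)$ to $\varphi$, and $\overline f=\int_0^1f\,d\varphi$. If $f=f_l(a,\theta)e^{2\pi il\varphi}$ with $l\ne0$, then
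\[
f\circ\Phi_{-s}=e^{-2\pi ils/T(a)}f\rightharpoonup0
\]
by the Riemann--Lebesgue lemma. The general case follows by density.
\end{proof}

The next lemma puts every initial state in a form to which \eqref{clebsch} applies, at the cost of a correction in one fixed ball.

\begin{lemma}\label{normal}
There is $R>R_0$, depending only on $U$, such that every $z_0\in\cZ$ can be written as
\[
z_0=\PP(f_1\nabla\xi_1+f_2\nabla\xi_2+v_0),
\]
where $v_0\in C_c^\infty(B_R)$, and $f_1,f_2\in\mathcal S$ vanish on $B_{R_0}$.
\end{lemma}
\begin{proof}
Write $z_0=\PP m$ with $m\in\mathcal S$. We first solve $U\cdot\nabla q=U\cdot m$ near infinity. Put $n=x_3/|x|$. By Lemma \ref{ring}(c),
\[
V:=c^{-1}|x|^4U=3nx-|x|e_3+O(1),
\]
and all derivatives of $V$ of positive order are bounded. Also
\[
V\cdot\nabla\log|x|=2n+O(|x|^{-1}),\qquad V\cdot\nabla n=n^2-1+O(|x|^{-1}).
\]
For some $R_1\ge R_0$ we therefore have, in $\{|x|\ge R_1\}$,
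\[
V\cdot\nabla(\log|x|-2n)\ge\tfrac14\ \text{ if }n\ge-\tfrac12,\qquad V\cdot\nabla n<0\ \text{ if }|n|\le\tfrac12,
\]
as well as the same inequalities with $(V,n)$ replaced by $(-V,-n)$.

Let $\Psi_\sigma$ be the flow of $V$. For $|x|>e^3R_1$ and $n(x)>-1/2$, let $\sigma_+(x)\le\infty$ be the first time at which $n=-1/2$. For $0\le\sigma<\sigma_+(x)$,
\begin{equation}\label{escape}
|\Psi_\sigma x|\ge e^{-3+\sigma/4}|x|,\qquad |\partial^\alpha\Psi_\sigma(x)|\le C_\alpha e^{C_\alpha\sigma}\quad(|\alpha|\ge1).
\end{equation}
With a smooth partition of unity in $n$, write $V\cdot m=g_++g_-$, where $g_\pm=0$ for $\pm n\le-1/4$. Set
\[
q_+(x)=-\int_0^{\sigma_+(x)}g_+(\Psi_\sigma x)\,d\sigma .
\]
The exit at $n=-1/2$ is transversal, and $g_+$ vanishes near it. So the integrand, extended by zero past the exit time, is smooth in $(\sigma,x)$. By \eqref{escape} and the rapid decay of $g_+$, the function $q_+$ is smooth and decreases rapidly with all its derivatives. It satisfies $V\cdot\nabla q_+=g_+$. It vanishes for $-1/2<n\le-1/4$, so it extends by zero to all of $\{|x|>e^3R_1\}$.

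The same construction with $(-V,-n)$ gives $q_-$ with $V\cdot\nabla q_-=g_-$. Put $q=q_++q_-$ and $R=e^3R_1+3$. Let the cutoff $\beta$ be $0$ on $B_{R-2}$ and $1$ outside $B_{R-1}$. The Schwartz field $\widetilde m=\beta(m-\nabla q)$ is orthogonal to $U$. Hence $\widetilde m=f_1\nabla\xi_1+f_2\nabla\xi_2$, with
\[
f_1=|U|^{-2}\,\widetilde m\cdot(\nabla\xi_2\times U),\qquad f_2=|U|^{-2}\,\widetilde m\cdot(U\times\nabla\xi_1).
\]
These are Schwartz functions, because $|U|\ge c'|x|^{-3}$ on $\supp\beta$. Finally, $m=\widetilde m+\nabla(\beta q)+v_0$ with $v_0=(1-\beta)m-q\nabla\beta$.
\end{proof}

\begin{lemma}\label{core}
Let $m\in\mathcal S$ and $s>0$. The solution of $w'=Aw+\nu\Delta U$ with final value $w(s)=\PP\cT_sm$ satisfies $w(0)=\PP(m+v')$ for some $v'\in C_c^\infty(B_R)$.
\end{lemma}
\begin{proof}
Put $\omega=\curl U$ and $\zeta(\sigma)=\curl(w(\sigma)-\cT_\sigma m)$. Then $\zeta(s)=0$ and
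\[
\partial_\sigma\zeta+U\cdot\nabla\zeta-\zeta\cdot\nabla U=\omega\cdot\nabla w-w\cdot\nabla\omega+\nu\Delta\omega .
\]
The right side vanishes on the invariant set $\{\psi<1\}$. So $\zeta(0)$ is supported in the compact set $\{\psi\ge1\}\subset B_R$, and Lemma \ref{pot} applies.
\end{proof}

\begin{theorem}\label{linear}
Let $z_0\in\cZ$, $g\in H^\infty$ and $\delta>0$. For every sufficiently large $s$ there is $v\in C_c^\infty(B_R)$ such that the solution of \eqref{lin} satisfies $\|w(s)-g\|_*<\delta$.
\end{theorem}
\begin{proof}
Fix $\gamma\in C_c^\infty(B_R)$ with $\gamma\ge0$ and $\gamma=1$ on $B_{R_0}$. Extend its average $\overline\gamma$ from $W$ by the value $1$ on $\{\psi\ge a_0\}$. Orbits with $\psi$ close to $a_0$ lie in $B_{R_0}$, and all orbits in $W$ meet $B_{R_0}$. So $\overline\gamma$ is smooth and positive off the axis. By Lemma \ref{mix}, $\gamma\circ\Phi_{-s}\rightharpoonup\overline\gamma$ in $L^2(\R^3)$.

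Take $f_1,f_2,v_0$ from Lemma \ref{normal}, and let $\delta'>0$. The axis has measure zero. Hence there are functions $F_j\in C_c^\infty(W)$ and a field $\widetilde g\in C_c^\infty(\{r>0\})$ with $\|f_j-F_j\|_X<\delta'$ and $\|g-\widetilde g\|_X<\delta'$. Define
\begin{equation}\label{control}
p=\overline\gamma^{\,-1}\Big(\widetilde g-\sum_j\overline{F_j}\,\nabla\xi_j\Big)\in C_c^\infty,\qquad
m_s=\sum_jf_j\nabla\xi_j+\gamma\,\cT_{-s}p .
\end{equation}
By \eqref{clebsch},
\[
\cT_sm_s-\widetilde g=\sum_j\big((f_j-F_j)\circ\Phi_{-s}\big)\nabla\xi_j
+\Big[\sum_j\big(F_j\circ\Phi_{-s}-\overline{F_j}\big)\nabla\xi_j+(\gamma\circ\Phi_{-s}-\overline\gamma)\,p\Big].
\]
The first sum has $X$ norm at most $C\delta'$ for every $s$, since $\Phi_s$ preserves volume. The bracket is uniformly bounded, is supported in a fixed compact set $\{\psi\ge a\}$ with $a>0$, and tends weakly to zero. By \eqref{weak},
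\[
\limsup_{s\to\infty}\|\PP\cT_sm_s-g\|_*\le C\delta' .
\]
Choose $\delta'$ with $C\delta'<\delta$. Let $v'$ be given by Lemma \ref{core} for $m_s$, and set $v=\gamma\cT_{-s}p-v_0+v'$. Then $z_0+\PP v=\PP(m_s+v')$, so $w(s)=\PP\cT_sm_s$.
\end{proof}

\begin{remark}
In \eqref{control}, division by $\overline\gamma$ plays the role of the inverse Gramian in the control formulas of \cite{AM}. Its positivity says that every streamline off the axis spends a positive fraction of its time in the control region.
\end{remark}

\section{$F_A$-controllability of the semilinear system}

The change of variables $z\mapsto\ell z(\ell^2t,x_0+\ell x)$ preserves the equation, the class $\cZ$ and orthogonality in $H$. We may therefore assume $B_R\subset\cO$. By Lemma \ref{pot}, we fix once and for all
\[
v_*\in C_c^\infty(\cO)\quad\text{with}\quad\PP v_*=U .
\]

\begin{lemma}\label{fast}
Let $s>0$, and let $w$ solve $w'=Aw+\nu\Delta U$ with $w(0)\in H^\infty$. For large $\lambda$, the free solution with $z(0)=\lambda U+w(0)$ is smooth on $[0,s/\lambda]$, and
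\[
\|z(s/\lambda)-\lambda U-w(s)\|_{H^3}\le C/\lambda .
\]
For fixed $s$, this is uniform for $w(0)$ in bounded subsets of $H^5$.
\end{lemma}
\begin{proof}
Write $z(\sigma/\lambda)=\lambda U+w(\sigma)+u(\sigma)$. Then $u(0)=0$. Since $\PP(U\cdot\nabla U)=0$,
\[
u'=Au+\lambda^{-1}\big[\nu\Delta(w+u)-\PP\big((w+u)\cdot\nabla(w+u)\big)\big].
\]
The function $w$ is bounded in $H^5$ on $[0,s]$, and the term $\nu\Delta u$ is dissipative. The usual $H^3$ energy estimate gives
\[
\tfrac d{d\sigma}\|u\|_{H^3}\le C\|u\|_{H^3}+C\lambda^{-1}\big(1+\|u\|_{H^3}^2\big).
\]
For large $\lambda$, Gronwall's lemma and continuation give $\|u\|_{H^3}\le C/\lambda$ on $[0,s]$.
\end{proof}

\begin{lemma}\label{family}
Let $z_0\in\cZ$, $k\ge0$ and $\varepsilon>0$. Let $y_\eta$ be smooth free solutions on $[0,b]$, where $\eta$ ranges over a closed ball of $D$ centered at $0$ and $y_\eta(0)$ is affine in $\eta$. For every sufficiently small $\tau>0$ there are $\lambda>0$ and an affine map $\eta\mapsto v(\eta)\in C_c^\infty(\cO)$ with the following property. The solution $z_\eta$ of \eqref{NS} with
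\[
t_1=0,\quad v_1=\lambda v_*+v(\eta),\qquad t_2=\tau,\quad v_2=-\lambda v_*
\]
is smooth on $[0,b]$, depends continuously on $\eta$, and satisfies $\|z_\eta(b)-y_\eta(b)\|_{H^k}<\varepsilon$.
\end{lemma}
\begin{proof}
The $y_\eta$ are uniformly bounded in $X$, so Lemma \ref{stab} provides one $\delta$ for all of them. Apply Theorem \ref{linear}, with a common $s$ and a small enough tolerance, to the targets $y_\eta(0)$ for $\eta$ in an affine basis of $D$. Extend $v$ affinely. Since $w(s)$ is affine in $v$, we obtain $\|w_\eta(s)-y_\eta(0)\|_*<\delta/2$ on the whole ball.

Now keep $s$ and $v(\eta)$ fixed, and put $\lambda=s/\tau$. As $\tau\to0$, Lemma \ref{fast} gives $z_\eta(\tau^+)\to w_\eta(s)$ in $H^3$, while $y_\eta(\tau)\to y_\eta(0)$ in $H^3$. Both limits are uniform in $\eta$. Hence $\|z_\eta(\tau^+)-y_\eta(\tau)\|_*<\delta$ for small $\tau$, and Lemma \ref{stab} applies. Continuity in $\eta$ follows from continuous dependence for smooth solutions.
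\end{proof}

\begin{theorem}\label{main}
Let $\nu>0$, and let $\cO\subset\R^3$ be open and nonempty. There is $v_*\in C_c^\infty(\cO)$, depending only on $\cO$, with the following property. Let $z_0\in\cZ$, $b>0$, $k\ge0$, $h\in H\cap H^k$ and $\varepsilon>0$, and let $D\subset H$ be finite-dimensional.

(i) Let $\widehat z$ be any suitable Leray solution starting from $z_0$. There are instants $0<t_1<t_2<b$ and impulses $v_1\in C_c^\infty(\cO)$, $v_2\in\R v_*$ for which \eqref{NS} has a solution that equals $\widehat z$ on $[0,t_1]$, is smooth on $[t_1,b]$, and satisfies \eqref{FA}.

(ii) Suppose that $h=y(b)$ for a smooth free solution $y$ on $[0,b]$. Then, for $t_1=0$ and every sufficiently small $t_2>0$, there are $v_1\in C_c^\infty(\cO)$ and $v_2\in\R v_*$ for which the solution of \eqref{NS} is smooth on $[0,b]$ and satisfies \eqref{FA}.
\end{theorem}
\begin{proof}
\textbf{Step 1: reduction.} Suppose that the state at time $t_1$ belongs to $\cZ$. Suppose also that, for some $\rho>0$, there are smooth free solutions $y_\eta$ on $[t_1,b]$, with $y_\eta(t_1)$ affine in $\eta\in D$, such that
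\begin{equation}\label{deg}
\|y_\eta(b)-h\|_{H^k}<\varepsilon/2,\qquad\|\pi_D(y_\eta(b)-h)-\eta\|\le\rho/2\qquad(\|\eta\|\le\rho).
\end{equation}
Apply Lemma \ref{family} on $[t_1,b]$ with tolerance $\min(\varepsilon,\rho)/2$. The continuous map $\eta\mapsto\eta-\pi_D(z_\eta(b)-h)$ sends the ball $\{\|\eta\|\le\rho\}$ into itself. By Brouwer's theorem it has a fixed point, and the corresponding $z_\eta$ satisfies \eqref{FA}.

\textbf{Step 2: proof of (i).} Since $H^\infty$ is dense in $H$, there is a linear map $E:D\to H^\infty$ with $\pi_DE\eta=\eta$. Choose $\rho$ so that $\|E\eta\|_{H^k}<\varepsilon/8$ for $\|\eta\|\le\rho$. Choose $h'\in H^\infty$ with $\|h'-h\|_{H^k}<\min(\varepsilon,\rho)/8$. Let $y_\eta(t_1)=h'+E\eta$. As $t_1\to b$, we have $y_\eta(b)\to h'+E\eta$ in $H^k$, uniformly on the ball. So \eqref{deg} holds for all $t_1$ close to $b$. By Lemma \ref{leray}, we can choose such a $t_1$ with $\widehat z(t_1)\in\cZ$.

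\textbf{Step 3: proof of (ii).} Let $\mathcal L$ be the time-$b$ solution operator of the equation linearized at $y$. It is bounded on $H$. Solutions of the adjoint equation satisfy $\|\varphi'+\nu\Delta\varphi\|\le C\|\varphi\|_{H^1}$. By backward uniqueness \cite{BT}, such a solution vanishes identically if $\varphi(0)=0$. Thus $\mathcal L$ has dense range, and there is a linear map $E:D\to H^\infty$ with $\pi_D\mathcal LE\eta=\eta$. Let $y_\eta(0)=y(0)+E\eta$. For small $\eta$ this solution is smooth on $[0,b]$, and
\[
y_\eta(b)=h+\mathcal LE\eta+O(\|\eta\|^2)\quad\text{in }H^k .
\]
So \eqref{deg} holds with $t_1=0$ and small $\rho$.
\end{proof}

\begin{remark}
If $b$ is small enough, depending on $h$, $k$, $D$, $\varepsilon$ and $\nu$, then Step 2 also works with $t_1=0$. The solution is then smooth on all of $[0,b]$.
\end{remark}

\section{Application}

We first show that two impulses prevent singularities, however large the datum is and however far from $\cO$ it is concentrated.

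\begin{theorem}
Let $\nu>0$, let $\cO\subset\R^3$ be open and nonempty, and let $z_0\in\cZ$. For every sufficiently small $\tau>0$ there are impulses $v_1\in C_c^\infty(\cO)$ at time $0$ and $v_2\in\R v_*$ at time $\tau$ for which the solution of \eqref{NS} is smooth on $[0,\infty)$.
\end{theorem}
\begin{proof}
Use Theorem \ref{main}(ii) with $y=0$ and $b=k=1$. Smooth data that are small in $H^1$ generate global smooth free solutions \cite{RRS}.
\end{proof}

We next consider \eqref{NS} on $\T^2=\R^2/\mathbb Z^2$, where $H$ includes the constant fields. A travelling vortex pair replaces the ring. The approximation now holds directly in $L^2$, so no viscosity is needed. The second impulse is no longer confined to a line.

\begin{theorem}\label{torus}
Let $\cO\subset\T^2$ be open and nonempty, $\nu\ge0$ and $b>0$.

(i) Let $z_0\in H$, with $z_0$ smooth if $\nu=0$. For all $h\in H$, $\varepsilon>0$ and finite-dimensional $D\subset H$, there are $0<t_1<t_2<b$ and $v_1,v_2\in C_c^\infty(\cO)$ such that \eqref{FA} holds with $k=0$.

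(ii) If $\nu=0$ and $\cO$ is not dense, then the states reached from rest with one impulse, applied at any instant of $[0,b)$, are not dense in $H$.
\end{theorem}
\begin{proof}
Write $x^\perp=(-x_2,x_1)$. Fix a small disc $B\subset\cO$ with center $x_0$, and a unit vector $\mathbf e$ of irrational slope. For each $n$, choose $L>1$ so that $x_0+[0,L-1]\mathbf e$ is $1/n$-dense in $\T^2$ and $x_0+L\mathbf e\in B$. Let $\Lambda=x_0+[0,L]\mathbf e\subset\R^2$.

\textbf{Step 1: a free Euler flow.} Point vortices of circulations $\pm2\pi d$ at $x_0\pm d\mathbf e^\perp/2$ translate rigidly, because the Biot--Savart kernel is odd. Their velocity is $\mathbf e+o(1)$ as $d\to0$. Replace them by smooth one-signed blobs of radius $\ell\ll d$. The resulting vorticity is $\curl u_0$ for some $u_0\in C_c^\infty(B)$. In this proof, $U$ denotes the Euler solution with $U(0)=\PP u_0$, and $\omega$, $\Phi$, $\cT$ refer to this solution. Its mean is $\int u_0=-\int x^\perp\omega(0)=O(d^2)$.

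We use the localization theorem of Marchioro and Pulvirenti \cite{MP}. Consider a one-signed blob of fixed circulation, initial radius $\ell$ and height $O(\ell^{-2})$. Let it move in its own planar velocity field plus a divergence-free field that is bounded and Lipschitz uniformly in $\ell$. Then the diameter of its support tends to zero with $\ell$, uniformly on bounded time intervals. This applies to each of our blobs while they are separated, since near the origin the periodic kernel differs from the planar one by a smooth function. Hence they follow the point vortices on $[0,L]$ as $\ell\to0$.

Now let $d\to0$, with $\ell$ small enough in terms of $d$. Uniformly for $0\le\sigma\le L$, the support of $\omega(\sigma)$ shrinks to $x_0+\sigma\mathbf e$. Since $\|\omega\|_{L^1}=4\pi d$, the field $U(\sigma)$ tends to zero in $L^1$, and uniformly away from that point. In particular, we may assume that $\supp\omega(L)\subset B$ and $\int_0^L\|U\|_{L^1}\,d\sigma\le1/n$.

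The mean of $U$ is conserved. So is $\int x^\perp\omega$, computed on a lift of the pair, because $\int U\omega=0$. Choose $u_1\in C_c^\infty(B)$ with $\curl u_1=\omega(L)$. Then $U(L)$ and $\PP u_1$ have the same curl and the same mean, so $U(L)=\PP u_1$.

\textbf{Step 2: the image of $B$.} Choose $\alpha\in(0,1/n)$, smaller than the radius of $B$, so that the integer translates of $\Lambda$ have disjoint $2\alpha$-neighborhoods. Lift the flow to $\R^2$ and take $d$ small. By the smallness of $U$ away from the pair, particles starting in the disc $B(x_0,\alpha/2)$ stay within $\alpha$ of $\Lambda$. The particle at $x_0-\alpha\mathbf e/3$ barely moves, while a particle in a blob ends near $x_0+L\mathbf e$. The image of this disc is open and connected. So a lift of $\Phi_L(B)$ contains a curve $\Gamma$ passing within $2/n$ of every point of $\Lambda$.

Put $Y_n=\PP\cT_LC_c^\infty(B)=\PP C_c^\infty(\Phi_L(B))$. We claim that
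\begin{equation}\label{dense}
\operatorname{dist}(g,Y_n)\to0\quad\text{for every }g\in H\text{ of mean zero}.
\end{equation}
It suffices to show that every weak limit of unit vectors $\varphi_n\in H$ orthogonal to $Y_n$ is constant. Such a $\varphi_n$ vanishes on $\Phi_L(B)$. Its stream function $q_n$ on $\R^2$ is therefore constant near each integer translate of $\Gamma$.

For $x\in\R^2$ and $t\in[0,1]$, one translate passes within $3/n$ of both $x$ and $x+t\mathbf e$. Let $M_n(x)$ be the mean of $q_n$ on $B(x,4/n)$. Apply the planar Poincar\'e inequality for functions vanishing near an arc whose diameter is comparable to the radius of the disc. It gives
\[
|M_n(x+t\mathbf e)-M_n(x)|^2\le C\int_{B(x,4/n)\cup B(x+t\mathbf e,4/n)}|\varphi_n|^2 .
\]
The integral of the right side over $x$ in a unit square is $O(n^{-2})$. So the stream function of any weak limit is invariant under translation along $\mathbf e$. Its gradient is periodic and $\mathbf e$ has irrational slope, so the limit is constant. This proves \eqref{dense}. The convergence is uniform on compact sets, because distance functions are $1$-Lipschitz.

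\textbf{Step 3: the linear system.} Equation \eqref{lin}, for the present $U$, reads
\[
w'+\PP\big((\curl w)U^\perp\big)=\PP\big(\nu\nabla^\perp\omega-\omega w^\perp\big).
\]
With zero right side, the solution starting from $\PP m$ is $\PP\cT_\sigma m$. The field under $\PP$ on the right is supported in $\supp\omega(\sigma)$, which the flow carries into $B$ at time $L$. By Duhamel's formula,
\begin{equation}\label{duh}
w(0)=\PP m\quad\Longrightarrow\quad w(L)\in\PP\cT_Lm+\PP C_c^\infty(B).
\end{equation}

Let $z_1,g\in H$ be smooth. Choose $v_0\in C_c^\infty(B)$ so that $m=z_1+v_0$ has the same mean as $g$. The curl of $\cT_Lm$ is a rearrangement of $\curl m$. By the homogeneous equation, the means of $\cT_Lm$ and $m$ differ by at most $\|\curl m\|_{L^\infty}/n$. So $g-\PP\cT_Lm$ is bounded in $H^1$, and its mean tends to zero as $n\to\infty$. Let $\delta>0$. By \eqref{dense} and \eqref{duh}, for all large $n$ there are $v,v'\in C_c^\infty(B)$ such that the solution with $w(0)=z_1+\PP v$ satisfies
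\begin{equation}\label{lin2}
\|w(L)+\PP v'-g\|<\delta .
\end{equation}

\textbf{Step 4: proof of (i).} Choose $t_1\in(0,b)$ and $y_\eta$ satisfying \eqref{deg} with $k=0$, as in Step 2 of Theorem \ref{main}. The free state $z_1=z(t_1)$ is smooth. Apply \eqref{lin2} with a common $n$ to $g=y_\eta(t_1)$ for $\eta$ in an affine basis, and extend $v,v'$ affinely. Set
\[
t_2=t_1+L/\lambda,\qquad v_1=\lambda u_0+v(\eta),\qquad v_2=-\lambda u_1+v'(\eta).
\]
The proof of Lemma \ref{fast} is unchanged for a time-dependent smooth Euler solution and $\nu\ge0$. So $z_\eta(t_2^+)-y_\eta(t_2)$ is uniformly small in $L^2$, for small $\delta$ and large $\lambda$. The energy estimate
\[
\|z_\eta(b)-y_\eta(b)\|\le\|z_\eta(t_2^+)-y_\eta(t_2)\|\exp\int_{t_1}^b\|\nabla y_\eta\|_{L^\infty}\,dt
\]
replaces Lemma \ref{stab}. Brouwer's theorem then gives \eqref{FA} as before.

\textbf{Step 5: proof of (ii).} Let $h=(\sin2\pi x_2,0)$, a steady Euler flow. The same energy estimate, run backward in time, gives
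\[
\|\PP v_1-h\|\le e^{2\pi b}\|z(b)-h\|.
\]
The field $\PP v_1$ lies in the closed subspace of fields that are irrotational outside $\overline\cO$, and $h$ does not. So $\|z(b)-h\|$ has a positive lower bound independent of $v_1$ and $t_1$.
\end{proof}

\section{Conclusion}

Two localized impulses at suitably chosen instants make the Navier--Stokes equations $F_A$-controllable. This holds in $\R^3$ from finite-energy data with Schwartz vorticity, and on $\T^2$ from all finite-energy data. For smooth Euler flows on $\T^2$ with a control region that is not dense, two impulses are both sufficient and necessary. In $\R^3$ the second impulse only removes the ring, and we do not know whether it can be omitted. Prescribed impulse instants, the three-dimensional torus and domains with walls are not covered by our argument.

\end{document}
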